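# CONSTANT SCHEDULES PROVABLY STALL CHAIN-OF-THOUGHT INTERNALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stepwise internalization deletes chain-of-thought (CoT) tokens one at a time during training. A one-layer multi-head softmax model is known to learn $k$-parity this way in polynomial time, provided each deletion is timed by a test on the attention table. We ask what happens under the rules used in experiments: a fixed loss threshold, or a fixed training time per stage. Over an explicit range of parameters, both break down. A constant threshold $\varepsilon$ takes time at least $2^k/\sqrt\varepsilon$, and stages of equal length $T$ fall behind after about $\frac12\log_2T$ deletions. Yet the curriculum succeeds in polynomial time if every threshold is suitably *loosened*, or every stage suitably *shortened*. These results follow from an asymptotically exact formula for the plateau after each deletion. Earlier heads relapse halfway to the attention sink, each relapsed head halves the speed of learning, and a running minimum of the schedule determines which heads relapse.

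## 1 INTRODUCTION

Implicit chain-of-thought (ICoT) trains a model on complete reasoning traces and then shortens them until only the answer is left (Deng et al., 2024). Anonymous (2026) proves that this curriculum lets gradient descent (GD) learn parity with a product of softmax heads. Each deletion adds one bit to the target, and one idle head leaves an attention sink to pick it up.

That guarantee ends a stage only when several inequalities among attention weights hold. Experiments use simpler rules. Anonymous (2026) gives every stage the same number of updates, and Tsilivis et al. (2026, Appendix D.4) advance when the loss falls below a threshold. One might expect the choice to be immaterial once each stage is trained to high accuracy. We show that it decides between polynomial and exponential time.

The cause is the shrinking pool of idle heads. Near a solution, most of the loss comes from attention that idle heads leak to irrelevant bits. Each stage uses up one idle head, so the same loss is reached with slightly less concentrated attention than before. This small decline is enough to dislodge almost every earlier head at the next deletion.

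We make three contributions.

- We determine the length of every plateau up to a factor $1+o(1)$, for a general class of threshold schedules (Theorem 1).
- We find a phase transition for thresholds proportional to $(\text{number of idle heads})^\gamma$. Training is exponential for $0\le\gamma<2$ and polynomial for $2<\gamma\le4$ (Corollary 1).
- We locate the first stage at which equal stage lengths fail, and give a nonadaptive schedule of shorter stages that succeeds. Both statements hold with polynomially many samples (Theorem 2).

## 2 Related work

**CoT internalization.** Kim & Suzuki (2025) prove that explicit CoT makes parity efficiently learnable. Huang et al. (2026) and Tsilivis et al. (2026) prove internalization guarantees that use parameter rounding. The closest work is Anonymous (2026), whose model and initialization we use. We also take three ideas from it: tracking attention odds, the two-to-one drift advantage of the missing bit, and the expansion near a correct assignment. Its stopping rule keeps old heads from losing their assignments. We follow the dynamics through the loss and recovery of those assignments.

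That paper also observes experimentally that a fixed schedule can advance too early when heads are nearly identical. Our obstruction holds for well-separated heads. Its own lower bounds change the supervision, the deletion order or the initialization, whereas ours change only the times of deletion. Table 1 compares the guarantees.

**Training dynamics.** Softmax saturation is a known source of plateaus (Mei et al., 2020), and softmax policy gradient can need exponential time on specially constructed decision processes (Li et al., 2023). Our piecewise linear description in a rescaled clock is similar in spirit to the analysis of diagonal linear networks by Pesme & Flammarion (2023). Our proofs use no external result other than Hoeffding's inequality.

Table 1: Guarantees for ICoT on parity.

| | Huang et al. | Tsilivis et al. | Anonymous | This paper |
|---|---|---|---|---|
| Attention | multi-layer softmax | linear | multi-head softmax | multi-head softmax |
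| End of a stage | one step | fixed budget | attention test | loss threshold or fixed budget |
| Rounding | yes | yes | no | no |
| Training cost | upper bound | upper bound | upper bound | upper and lower bounds |

## 3 Preliminaries

**Notation.** Write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. Asymptotic statements are for $d\to\infty$, uniformly over stages, secrets and permitted schedules. The letters $c,C$ denote positive constants.

### 3.1 Task settings

The input $x$ is uniform on $\{\pm1\}^d$, and $i_1,\dots,i_k$ are distinct secret indices. The CoT consists of the prefix parities $y_s=x_{i_1}\cdots x_{i_s}$. In stage $s\in[k]$ the first $s-1$ tokens have been deleted, so the first output row must predict $y_s$ from $x$ alone.

In the model of Anonymous (2026), the teacher-forced loss is a sum over rows with disjoint parameters. The first row therefore evolves independently, and it is the final predictor. We study this row, and "loss" always means its population loss.

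### 3.2 Model

**Predictor.** There are $H$ heads. Key $0$ is the sink, with value $1$ and a fixed score. With trainable logits $w_{hb}$ for $b\in[d]$,

$$
(p_{h0},\dots,p_{hd})=\operatorname{softmax}(\log\Lambda_h,w_{h1},\dots,w_{hd}),\qquad u_h=p_{h0}+\sum_bp_{hb}x_b,
$$

$$
f=\prod_{h=1}^Hu_h,\qquad \ell_s=\tfrac12\mathbb E(f-y_s)^2 .
$$

**Initialization.** Fix $K\ge1$ and $B\ge1000(K+10)$, and put $\Lambda=d^B$ and $g=d^{B-K}$. All logits start at zero. After relabeling the heads,

$$
\Lambda\le\Lambda_1<\dots<\Lambda_H\le d^K\Lambda,\qquad \Lambda_{h+1}-\Lambda_h\ge g .
$$

We assume throughout that $k\ge2$ and $k+2\le H\le d^{1/4}$.

**Training.** We use gradient flow, or GD with step size $\eta\le1/\Lambda$. For GD, *time* means $\eta$ times the number of steps. Gradients come from the population or from a fresh batch of $n$ inputs per stage. The *plateau* of stage $s$ lasts until $\ell_s$ first falls to $1/4$.

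## 4 Main results

### 4.1 Loss thresholds

Suppose stage $s$ ends as soon as $\ell_s\le\varepsilon_s$. Define the *sharpness* of the schedule by

$$
z_0=0,\qquad z_s=\frac{(H-s)d}{\sqrt{2\varepsilon_s}},\qquad z=\max_sz_s .
$$

We will see that $z_s$ approximates an idle head's odds for the sink against an unused key at the end of stage $s$. Let $m_s(v)$ be the largest $m\ge0$ such that $z_{s-1},\dots,z_{s-m}$ all exceed $v$. Put $m_s=m_s(z_s)$. Thus $m_s$ counts the consecutive stages just before $s$ that were sharper than stage $s$.

**Theorem 1 (Doubling law).** *Assume*

$$
d\Lambda_H\le z\le d^2\Lambda^{3/2},\qquad |z_i-z_j|\ge d^{-2/3}z\quad(0\le i<j\le k),\qquad z_s\ge0.6\,z_{s-1}. \tag{1}
$$

*Under population training every stage ends, and the final predictor satisfies $\sup_x|f-y_k|\le3\sqrt{\varepsilon_k}$. For $1\le s<k$, the plateau of stage $s+1$ has length*

$$
(1+o(1))\,\frac12\int_{z_s}^{2z_s}2^{\,m_s(v)}\,dv. \tag{2}
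$$

*At one moment of this plateau, each of the $m_s$ most recently recruited heads has attention $\frac12+o(1)$ on its own key and $\frac12+o(1)$ on the sink.*

*The first plateau has length $O(z)$. Each stage lasts $1+o(1)$ times its plateau, plus $O(z^2/d)$. With batches of size $n\ge\Lambda^2\,4^{\max_{s<k}m_s}$, all conclusions hold with probability at least $1-e^{-d}$.*

Up to polynomial factors, stage $s+1$ therefore costs $2^{m_s}$. Within this class of schedules, training is polynomial if and only if $\max_{s<k}m_s=O(\log d)$.

**Corollary 1 (Phase transition).** *Let $d\Lambda_H^2\le1/\varepsilon\le\Lambda^3$. Fix $\gamma\in[0,4]\setminus\{2\}$, and use $\varepsilon_s=\varepsilon(H-s)^\gamma$ with population training.*

1. *If $\gamma<2$, the total time is at least $2^k/\sqrt\varepsilon$. For the constant threshold $\gamma=0$, it equals*
$$
(1+o(1))\,2^{k-2}\frac{d}{\sqrt{2\varepsilon}}+O(d^2/\varepsilon).
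$$
2. *If $\gamma>2$, the total time is $O(d^2/\varepsilon)$. This also holds, with probability at least $1-e^{-d}$, for batches of size $n\ge\Lambda^2$.*

Every threshold in the fast schedules is looser than the constant threshold $\varepsilon$.

### 4.2 Fixed stage lengths

Now suppose stage $s$ runs for a prescribed time $T_s$, rounded up to a whole number of steps for GD.

**Theorem 2 (Equal and increasing stage lengths).** *Let $d\Lambda_H^2\le T\le\Lambda^3$. The following hold under population training, and with probability at least $1-e^{-d}$ for batches of size $n\ge\Lambda^5$.*

1. *Let $T_s=T$ and $k\ge\log_2T$. Some stage $s$ ends with $\mathbb E(f-y_s)^2\ge1-4/\sqrt\Lambda$, and the first such stage satisfies*
$$
\tfrac12\log_2T-\log_2d<s\le\tfrac12\log_2T .
$$
2. *Let $T_s=T/(H-s)^2$. Then the final predictor satisfies $\sup_x|f-y_k|\le d/\sqrt T$.*

The step size and batch size in the guarantee of Anonymous (2026) satisfy these hypotheses. Part 1 thus applies to that algorithm with only its stopping rule replaced. The first $s$ stages do not depend on $k$, so for parity length $s$ it is the final predictor that fails.

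## 5 Proof overview

### 5.1 Relapse of earlier heads

Let $Z$ be an idle head's odds for the sink against an unused key. Let $Y_j$ be old head $j$'s odds for its own key against the sink. After a deletion, all these odds fall at unit speed in a suitable clock. The idle odds against the missing key fall at speed two, so recruitment takes clock time about $Z/2$.

An old head with $Y_j<Z/2$ runs out of odds first. It settles at the output $(1+x_{i_j})/2$, which vanishes on half of all inputs. This halves the remaining drifts without changing their ratios. With $m$ relapsed heads, one unit of clock therefore takes $2^m$ units of time.

### 5.2 Memory across stages

After recruitment, the relapsed heads recover, and all the odds above rise at nearly the same speed. The deficit $D_j=Z-Y_j$ is thus nearly conserved, except that a stage entered at sharpness $Z$ caps it:

$$
D_j\longmapsto\min(D_j,Z/2).
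$$

A new head starts with deficit $Z/2$. Hence head $j$ relapses in stage $s+1$ exactly when $z_{j-1},\dots,z_{s-1}$ all exceed $z_s$. This gives (2).

### 5.3 Simultaneous relapse

The description above can fail if many heads are in motion at once. A decreasing schedule threatens exactly this, since it resets all relapsed heads to the same odds. We show that a lower-order interaction with the idle heads spreads them apart again before each deletion.

## 6 Conclusion

In this model, the cost of internalization is governed by the order of the sharpness levels at which tokens are deleted. Constant schedules produce the worst order, and a polynomial ramp repairs it.

Our results cover plain gradient methods, fixed sink scores, $H\le d^{1/4}$ and the stated ranges of $\varepsilon$ and $T$. They do not cover the experiments of Anonymous (2026), which use Adam and trainable sinks. The exponential bound in Corollary 1 is proved for population gradients or exponentially large batches. Theorem 2 does not exclude recovery after the first failed stage.

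## A PARAMETERS AND ENTRY CONDITIONS

Relabel the keys so that $i_j=j$. During stage $s$, write $y=y_s$ and

$$
X_{hb}=p_{h0}/p_{hb}=\Lambda_he^{-w_{hb}},\qquad Y_j=1/X_{jj}\quad(j\le s),\qquad Z=X_{Hd}.
$$

The pairs $(h,b)\in[H]\times[d]$ other than $(1,1),\dots,(s,s)$ are *tail pairs*. A state is *localized* if $X_{hb}\ge g/8$ for all of them.

In Appendices B and C, $z$ is any number in $[d\Lambda_H,d^2\Lambda^{3/2}]$. Set

$$
M=\Lambda^{1/2},\quad \delta=\Lambda^{-0.99},\quad \kappa_0=\Lambda^{-0.42},\quad \Gamma=\Lambda^{0.94},\quad \Delta=\Lambda^{0.96},\quad \rho=\frac{z\log d}{d}.
$$

Since $d^{K+10}\le\Lambda^{0.001}$ and $k<H\le d^{1/4}$,

$$
Hd/g=o(\delta),\quad \delta z\le\Lambda^{0.511},\quad k\Gamma=o(\Delta),\quad d^5\Delta\le g,\quad \Lambda_H\le\rho,\quad k\rho=o(d^{-2/3}z).
$$

**Samples and steps.** Let $\beta$ be the largest absolute batch average of a nonconstant character, with $\beta=0$ for population training. Hoeffding's inequality gives $\Pr(\beta>a)\le2^{d+1}e^{-na^2/2}$. Hence, with probability at least $1-e^{-d}$,

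$$
n\ge4^m\Lambda^2\quad\Longrightarrow\quad\beta\le\delta2^{-m}\text{ in every stage}. \tag{3}
$$

We interpolate GD linearly in the logits. Differential statements hold almost everywhere.

**Phases.** The *race* of stage $s$ lasts until $X_{ss}=M$. The *transition* then lasts until $\min_{j\le s}Y_j=d$. The rest of the stage is *sharpening*.

A superscript $0$ denotes a value at stage entry. Put $L=X^0_{ss}/2$. Let $\tau_j=Y_j^0$ for $j<s$, and $\tau_b=\infty$ for $b\ge s$. Define

$$
J(\tau)=\#\{j:\tau_j\le\tau\},\qquad m=J(L+\Delta).
$$

The ideal paths of the tail pairs are

$$
X^*_{hb}(\tau)=X^0_{hb}-\begin{cases}\min(\tau,\tau_b)+\tau\mathbf 1\{b=s\},&h\ge s,\\[2pt] \frac12\big(\min(\tau,\tau_b)-\tau_h\big)_+,&h<s.\end{cases} \tag{4}
$$

**Definition 1 (Admissible entry).** The entry to stage $s$ is admissible if:

- **(A1)** $\Lambda/2\le L\le3z$, and $1/M\le\tau_j\le3z$ for $j<s$.
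- **(A2)** $X^*_{hb}(L)\ge g/4$ for all tail pairs.
- **(A3)** Either $2^s\le\Lambda^{3/2}$, or the entry is *spaced*: $|\tau_i-\tau_j|\ge g/d^3$ for $i<j<s$.
- **(A4)** $\beta\le\delta2^{-m}$.

**Definition 2 (Balance).** A state is $s$-balanced if:

- **(B1)** $|X_{hb}-X_{Hb}-\Lambda_h+\Lambda_H|\le s\Delta$ for $h>s$ and all $b$.
- **(B2)** $|Y_j-X_{Hj}-\Lambda_j+\Lambda_H|\le s\Delta$ for $j\le s$.
- **(B3)** $|X_{Hb}-Z|\le3s\Delta$ for $b>s$.
- **(B4)** $X_{ji}-\frac12(Y_i-Y_j)_+\ge g-3s\Delta$ for $i<j\le s$.

The initial state is $0$-balanced.

## B SINGLE-STAGE ANALYSIS

### B.1 Reduced dynamics

Let $r_j=Y_j/(1+Y_j)$ for $j\le s$, and $r_j=0$ for $j>s$. Define

$$
\alpha_j=\max(r_j,1-r_j),\qquad N_j=r_j^2+(1-r_j)^2,\qquad \phi_j=Y_j-Y_j^{-1}+2\log Y_j .
$$

With all products taken over $[s]$, put

$$
P=\prod_i\alpha_i,\qquad \kappa=\prod_i\frac{N_i}{\alpha_i},\qquad \pi=\prod_i\frac{r_i}{\alpha_i},\qquad \pi_j=\prod_{i\ne j}\frac{r_i}{\alpha_i}.
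$$

Note that $N_j/\alpha_j\in[2\sqrt2-2,1]$. The rate $P$ may be exponentially small, so errors must be bounded relative to it.

**Lemma 1 (Dynamics with relapsed heads).** *Suppose the trajectory is localized and $\beta=O(\delta P)$. In the clock $d\tau=P\,dt$,*

$$
\phi_j'=\frac{\pi_j}{\alpha_j}-\kappa\frac{2r_j-1}{N_j}+O(\delta)\qquad(j\le s), \tag{5}
$$

*and for tail pairs*

$$
X_{hb}'=(1-r_h)\left[\pi-\kappa+\kappa\frac{1-r_h}{N_h}\frac{2r_b(1-r_b)}{N_b}-\mathbf 1\{b\le s<h\}\frac{(1-r_b)\pi_b}{\alpha_b}\right]+O(\delta). \tag{6}
$$

*The main terms are bounded and $O(1)$-Lipschitz in $r$ for the $\ell_1$ norm. Also $\mathbb E[yf]=\prod_{j\le s}r_j+O(\delta)$.*

*Proof.* Let $U_h=\prod_{i\ne h}u_i$. Population flow gives

$$
\dot X_{hb}=p_{h0}\,\mathbb E[(f-y)U_h(x_b-u_h)]. \tag{7}
$$

Put $\lambda=8d/g$ and $\bar u_h=1-r_h+r_hx_h$, and form $\bar f,\bar U_h$ from the $\bar u_h$. Localization gives

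$$
|u_h-\bar u_h|\le2\lambda,\qquad p_{h0}=(1-r_h)(1+O(\lambda)),\qquad p_{jj}=r_j(1+O(\lambda))\quad(j\le s).
$$

It also gives $x_j-u_j=p_{j0}(x_j-1+O(\lambda))$ for $j\le s$. Therefore

$$
\frac{d}{dt}\log Y_j=p_{jj}p_{j0}\,\mathbb E[(y-f)U_j(x_j-1+O(\lambda))]. \tag{8}
$$

The $\bar u_h$ are independent, and $\mathbb E|\bar u_h|=\alpha_h\ge1/2$. Hence $\mathbb E|\bar U_h|\le2P$ and

$$
\mathbb E|U_h-\bar U_h|\le\prod_{i\ne h}(\alpha_i+2\lambda)-\prod_{i\ne h}\alpha_i=O(H\lambda P).
$$

Also $|f-\bar f|\le2H\lambda$, which proves the last claim of the lemma. Replacing every factor in the expectations (7) and (8) by its barred version thus costs $O(\delta P)$.

Write $N=\prod_iN_i$. For tail pairs, independence gives

$$
\mathbb E[\bar f\bar U_hx_b]=N\frac{1-r_h}{N_h}\frac{2r_b(1-r_b)}{N_b},\qquad
\mathbb E[y\bar U_hx_b]=\mathbf 1\{b\le s<h\}(1-r_b)\prod_{i\in[s]\setminus\{b\}}r_i .
$$

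Together with $\mathbb E\bar f^2=N$ and $\mathbb E[y\bar f]=\prod_{i\le s}r_i$, this yields (6). Similarly,

$$
\mathbb E[(y-\bar f)\bar U_j(x_j-1)]=\prod_{i\in[s]\setminus\{j\}}r_i-(2r_j-1)N/N_j .
$$

Since $d\phi_j/d\log Y_j=1/(r_j(1-r_j))$, this yields (5). Each main term is a sum of boundedly many products of one-variable $O(1)$-Lipschitz factors. All but boundedly many factors lie in $[0,1]$, which gives the Lipschitz claim.

The integrands in (7) and (8) have Fourier $\ell_1$ norm $O(1)$, so sampling changes their averages by $O(\beta)$. Within a GD step each logit moves by at most $4\eta$. Each probability and odds then changes by a factor $1+O(\eta)$, and $P$ by a factor $1+O(H\eta)$. The resulting error in (5) and (6) is $O(H\eta)=O(\delta)$. □

### B.2 Relapse and recovery

**Lemma 2 (Race and transition).** *Suppose the entry is admissible and training on stage $s$ continues. Then both phases end, and the following hold.*

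1. *Throughout the transition, $\min_{j\le s}Y_j\ge1/M$ and*
$$
X_{hb}=X^*_{hb}(L)+o(\Delta)\ \text{ for tail pairs},\qquad Y_j=(\tau_j-L)_++o(\Delta)\ \ (j<s),\qquad Y_s=o(\Delta).
$$
2. *The two phases together take time at most $(1+o(1))\int_0^L2^{J}d\tau+2^{m+2}\Delta$. For every integer $m'\ge0$, the race takes time at least $\int_0^L2^{\min(J,m')}d\tau-2^{m'}\Delta$.*
3. *If the entry is spaced and $\tau_j\le L-5d\Delta$, then $|2r_j-1|\le1/d$ at the end of the race.*
4. *We have $\mathbb E[yf]\le2/M$ in the race, and $\mathbb E[yf]\le1-1/(2d)$ in the transition.*

*Proof.* Follow the race while the state is localized, $P\ge2^{-m-2}$ and $\tau\le L+\Delta/2$. For a spaced entry, require also $\kappa\ge1/2$. This holds strictly at entry, because all but one old head have $Y_j\ge g/d^3$. In the other case of (A3), $\kappa>2^{-0.28s}\ge\kappa_0$ automatically. We derive estimates on this stopped interval and then exclude each of its boundaries.

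**Old heads are rarely in motion.** By (5), $\phi_s'\ge\kappa_0/2$. Since $r_s\,d\phi_s=d\log Y_s/(1-r_s)$, we obtain $\int r_s\,d\tau\le C\log z/\kappa_0$. For $j<s$, equation (5) reads

$$
\phi_j'=-\kappa(2r_j-1)/N_j+O(r_s+\delta). \tag{9}
$$

Put $\nu_j=r_j(1-r_j)|2r_j-1|$. Multiplying (9) by $r_j(1-r_j)$ gives

$$
|\log Y_j|'\le-\kappa_0\nu_j+O(r_s+\delta).
$$

Integrating and using (A1),

$$
\int\Big(\sum_{j<s}\nu_j+r_s+\delta\Big)d\tau\le\frac{Ck}{\kappa_0}\Big(\frac{\log z}{\kappa_0}+\delta z\Big)\le\Gamma. \tag{10}
$$

**Piecewise linear paths.** Let $\hat r_j$ be the nearest point of $\{0,\frac12,1\}$ to $r_j$, and let $\phi_*$ be the value of $\phi$ at $r=3/4$. We have $|r_j-\hat r_j|\le C\nu_j$. The identity $\alpha_j-N_j=(2\alpha_j-1)(1-\alpha_j)$ gives $1-\kappa\le4\sum_{j\le s}\nu_j$. Equations (9) and (10) therefore imply

$$
\phi_j'=-\operatorname{sgn}(\phi_j)\mathbf 1\{|\phi_j|>\phi_*\}+e_j,\qquad\int|e_j|\,d\tau=O(\Gamma).
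$$

Initially $\phi_j=\tau_j+O(M)$. Hence $\phi_j>\phi_*$ before clock $\tau_j-C\Gamma$, and $|\phi_j|=O(\Gamma)$ at clock $(\tau_j-C\Gamma)_+$. From then on,

$$
|\phi_j|'\le-\mathbf 1\{|\phi_j|>\phi_*\}+|e_j| .
$$

Thus $|\phi_j|$ stays $O(\Gamma)$ and exceeds $\phi_*$ only on a set of measure $O(\Gamma)$.

Define $r_j^*(\tau)=1$ for $\tau<\tau_j$ and $r_j^*(\tau)=1/2$ afterwards. Put $r_s^*=0$. We have shown

$$
\phi_j=(\tau_j-\tau)_++O(\Gamma)\quad(j<s),\qquad\int\|r-r^*\|_1\,d\tau=O(k\Gamma)=o(\Delta). \tag{11}
$$

At $r^*$ we have $\kappa=\pi_s=1$, $\pi=0$, and $\pi_j=0$ for $j<s$. The main term of (6) there is the derivative of (4), and the main term of $\phi_s'$ is $2$. The Lipschitz bound now gives

$$
X_{hb}=X_{hb}^*(\tau)+o(\Delta)\ \text{ for tail pairs},\qquad X_{ss}=2L-2\tau+o(\Delta). \tag{12}
$$

**No boundary is reached.** By (A2) and (12), all tail odds exceed $g/4-2\Delta$, and $\tau\le L+o(\Delta)$. By (11), all but $m$ old heads have $Y_j\ge\Delta/4$. Hence $P\ge(1-o(1))2^{-m}$.

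Now let the entry be spaced. For $\tau\le\tau_j-\Delta$ we have $Y_j\ge\Delta/2$. For $\tau\ge\tau_j$ we have $|\phi_j|\le\Delta$. Whenever $|2r_j-1|\ge1/d$, equation (9) gives $|\phi_j|'\le-1/(4d)$. Thus $|2r_j-1|\le1/d$ from clock $\tau_j+4d\Delta$ onwards.

The intervals $[\tau_j-\Delta,\tau_j+4d\Delta]$ are disjoint. At any moment, all factors of $\kappa$ but one are therefore $1-O(1/d)$, and $\kappa>3/4$. No boundary is reached, so the race ends at clock $L+o(\Delta)$. This also proves part 3.

**Transition.** During the race, an old head with $r_j\le\frac12-\frac1M$ has $\phi_j'\ge\kappa_0(1-2r_j)/2$ by (5). It leaves this region within clock $O(M/\kappa_0)=o(L)$ and does not return. So all old heads have $r_j\ge\frac12-\frac1M$ when the transition begins. Equation (5) implies

$$
\phi_j'\ge\big(\pi_j-(2r_j-1)_+\big)/\alpha_j-O(\delta).
$$

While $r_s\le1/2$, this gives $\phi_s'\ge1/2$. It also gives $\phi_j'\ge1/(2M)-O(\delta)>0$ for any old head with $r_j\le1/2$, which preserves the lower bound on old heads. Hence $r_s$ reaches $1/2$ in clock $O(M)$.

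After that, every $\pi_j\ge1-4k/M$, so $\phi_j'\ge1/d$ whenever $Y_j\le d$. The transition ends in further clock $O(d^2)$.

All velocities are bounded, so tail odds and the $Y_j$ move by $O(M)=o(\Delta)$. In particular, localization and $P\ge2^{-m-2}$ persist, which justifies the use of (5). This proves part 1. Part 4 follows from the formula for $\mathbb E[yf]$.

**Elapsed time.** The time is $\int d\tau/P$. In the race, (11) gives $1/P\le(1+o(1))2^{J(\tau+\Delta/2)}$. The transition takes time $O(2^mM)$. Together these give the upper bound.

For the lower bound, keep in $1/P$ only the at most $m'$ old heads with the smallest $\tau_j$. Since $\log\alpha_j$ is $2$-Lipschitz in $r_j$,

$$
1/P\ge2^{\min(J,m')}\big(1-2\|r-r^*\|_1\big).
$$

Integrate over the race and use (11). □

### B.3 Sharpening

Call $Y_j$ for $j\le s$ and $X_{hb}$ for $h>s$ the *main odds*. Write $H_s=H-s$ and

$$
\mathcal E=\sum_{j\le s}(1-p_{jj})+\sum_{h>s}(1-p_{h0}),\qquad Q_b=\frac{\mathbf 1\{b\le s\}}{Y_b}+\sum_{h>s}\frac1{X_{hb}} .
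$$

In this subsection, $t$ and the new clock $d\tau=\mathcal E\,dt$ start at zero when sharpening begins. Let $Z^-$ be the value of $Z$ at that moment.

**Lemma 3 (Sharpening and spacing).** *Suppose the entry is admissible and $(s-1)$-balanced. The state is $s$-balanced throughout the transition, and throughout sharpening while $Z\le2z$. On the latter interval, the following hold.*

1. *Every main odds is increasing and has grown by $\tau+O(\rho)$. Every tail odds of a head $j\le s$ has changed by $o(\Delta)$.*
2. *$Z^2-(Z^-)^2=2H_sd\,t+O(k\rho z)$.*
3. *$H_sd/\sqrt{2\ell_s}\le Z+O(k\rho)$. If $\tau\ge Z/20$, then also $H_sd/\sqrt{2\ell_s}\ge Z-O(k\rho)$. Moreover, $\ell_s=o(1)$ and $\sup_x|f-y|\le3\sqrt{\ell_s}$.*
4. *Let $i<j\le s$, with $Y_j\ge Y_i-\Delta$ when sharpening begins. Then $Y_j-Y_i\ge g/d^3$ whenever $\tau\ge d^{-2/3}z/40$.*

*Proof.* **Balance in the transition.** Apply Lemma 2(1). The ideal paths conserve the expressions in (B1) and (B3), and those in (B2) for $j<s$. For (B2) with $j=s$, use $X^*_{Hs}(L)=X^0_{Hs}-X^0_{ss}$ and (B1) at entry. They conserve (B4) for $j<s$ because

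$$
(\tau_i-\tau_j)_+-\big((\tau_i-L)_+-(\tau_j-L)_+\big)_+=\big(\min(L,\tau_i)-\tau_j\big)_+ .
$$

For (B4) with $j=s$, they conserve $X_{si}-Y_i$, which is at least $g-2(s-1)\Delta$ at entry. So all four conditions hold with the tolerances for $s-1$ enlarged by $o(\Delta)$. Balance at entry also gives $Z^-\ge L-O(k\Delta)\ge\Lambda/3$.

**Local equations.** Work while the state is localized and $\mathcal E\le4k/d$. Expanding the product gives $yf-1=F+O(\mathcal E^2)$ pointwise. Here, with $x_0=1$,

$$
F=\sum_{j\le s}\ \sum_{0\le b\le d,\,b\ne j}p_{jb}(x_jx_b-1)+\sum_{h>s}\sum_{b\in[d]}p_{hb}(x_b-1).
$$

The constant coefficient of $F$ is $-\mathcal E$. The coefficient of $x_b$ is $Q_b(1+O(\mathcal E))$, so $\sum_bQ_b\le2\mathcal E$. The quadratic coefficients sum to at most $\delta\mathcal E$.

Also $yU_h=1+O(\mathcal E)$ for $h>s$, and $yU_j=x_j+O(\mathcal E)$ for $j\le s$. Substituting in (7) and (8) gives, for $h>s\ge j$,

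$$
X_{hb}'=1+\frac{Q_b}{\mathcal E}+O(\mathcal E+\delta),\qquad Y_j'=1+\frac{Q_j}{\mathcal E}+O(\mathcal E+\delta),\qquad X_{jb}'=O(\mathcal E)\quad(b\ne j). \tag{13}
$$

By orthogonality,

$$
2\ell_s=\mathcal E^2(1+O(k/d))+\sum_bQ_b^2. \tag{14}
$$

The Fourier $\ell_1$ norm of $f-y$ is at most $2\mathcal E$. Sampling and discretization therefore add $O(\beta+\eta)=O(\delta)$ to the first two equations of (13). The third follows from a pointwise bound and is unaffected.

The quantity $\sum_{j\le s}2/Y_j+\sum_{h>s,b}1/X_{hb}$ bounds $\mathcal E$. It starts below $3k/d$ and decreases by (13). Each main odds is at least $\max(d,\tau/2)$. Hence $\tau\le4z$ and

$$
\int(\mathcal E+\delta)\,d\tau\le CHd\log z+4\delta z=o(\Delta). \tag{15}
$$

The tail odds of heads $j\le s$ thus move by $o(\Delta)$, and both working assumptions persist.

**Balance in sharpening.** The main terms of (13) cancel in (B1) and (B2). If $b>s$ and $|X_{Hb}-Z|>2s\Delta$, then (B1) shows that $Q_b-Q_d$ has the opposite sign to $X_{Hb}-Z$. Together with (15), this preserves (B3).

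For $i<j\le s<h$, conditions (B1) and (B2) give

$$
X_{hi}-X_{hj}=Y_i-Y_j+\Lambda_j-\Lambda_i+O(k\Delta). \tag{16}
$$

So $Y_i\ge Y_j$ implies $Q_i\le Q_j$. It follows that $(Y_i-Y_j)_+$ grows by at most $o(\Delta)$, which preserves (B4).

**Parts 1–3.** For $h,b>s$, balance gives $Z-2\Lambda_H\le X_{hb}\le Z+O(k\Delta)$. The remaining $O(kH_s)$ main odds are at least $\tau/2$. Since $\Lambda_H\le z/d$,

$$
Z\Big(1-\frac{Ckz}{d\,\tau}\Big)_+\le\frac{H_sd}{\mathcal E}\le Z\Big(1+\frac{Ck}d\Big). \tag{17}
$$

As $Q_b\le4H_s/\tau$, we obtain $Q_b/\mathcal E\le\min\{2,\,CZ/(d\cdot\tau)\}$. The integral of this bound is $O(\rho)$, proving part 1. Integrating (17) gives

$$
H_sd\,t=\int Z\,d\tau+O(k\rho z),
$$

and part 2 follows from part 1.

The upper bound in part 3 follows from (14) and (17). If $\tau\ge Z/20$, then $\sum_bQ_b^2=O(\mathcal E^2/d)$, and the same equations give the lower bound. Finally, $|f-y|\le2\mathcal E\le3\sqrt{\ell_s}$, and $\mathcal E=o(1)$.

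**Part 4.** Let $\tau_\dagger\ge d^{-2/3}z/40$ be the clock in question, and put $\Theta=Y_j-Y_i$. By the argument after (16), $\Theta\ge-2\Delta$ throughout.

On $[\tau_\dagger/2,\tau_\dagger]$, all main odds are at least $\tau_\dagger/4\gg\Lambda_H$. There we have

$$
X_{hi}\le2Y_i,\qquad X_{hj}\le2Y_j,\qquad \mathcal E\le CH_sd/\tau_\dagger,\qquad Y_i,Y_j=O(z).
$$

Whenever $\Theta\le g/16$, equation (16) gives $X_{hi}-X_{hj}\ge g/2$. Consequently,

$$
Q_j-Q_i\ge\frac{-\Theta+H_sg/8}{Y_iY_j}\ge\frac{cH_sg}{z^2}.
$$

By (13) and (15), at clock $\tau_\dagger$,

$$
\Theta\ge\min\Big\{\frac g{16},\ \frac{cg\tau_\dagger^2}{dz^2}\Big\}-3\Delta\ge cg\,d^{-7/3}-3\Delta\ge\frac g{d^3}.\qquad\square
$$

## C MEMORY ACROSS DELETION STAGES

Let $Z_i$ be the value of $Z$ at the end of stage $i$, with the convention $Z_0=0$. The true initial value is $\Lambda_H=O(\rho)$.

**Lemma 4 (Running minimum).** *Let $s\ge0$. Suppose each stage $i\le s$ satisfies (A3) and (A4), completes its race, and ends with $d^{-2/3}z/2\le Z_i\le2z$. Then the state at the end of stage $s$ is $s$-balanced, and*

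$$
Y_j=Z_s-\tfrac12\min_{j-1\le i<s}Z_i+O(k\rho)\qquad(j\le s). \tag{18}
$$

*If $s<k$, the entry to stage $s+1$ satisfies (A1) and (A2), with $L=Z_s/2+O(\rho)$.*

*Proof.* The case $s=0$ is immediate. Inductively, Lemmas 2 and 3 apply to stages $1,\dots,s$. They give balance, and (B1) and (B3) give the estimate for $L$.

Put $D_j=Z-Y_j$. In stage $i$, the race and transition send $Z$ to $Z_{i-1}/2+O(\rho)$. This is also the first value of $D_i$. For $j<i$, they replace $D_j$, up to $o(\Delta)$, by

$$
D_j-(L-\tau_j)_+=\min(D_j,Z_{i-1}/2)+O(\rho). \tag{19}
$$

Sharpening changes $D_j$ by $O(\rho)$. Taking a minimum does not amplify errors, so the errors add over stages. This proves (18), and (A1) follows from it and Lemma 2(1).

It remains to check (A2) for stage $s+1$.

**Heads $h\ge s+1$.** We use balance.

- If $b\le s$, then $X^*_{hb}(L)\ge X_{hb}-Y_b\ge g/2$.
- If $b=s+1<h$, then $X^*_{hb}(L)=X_{hb}-X_{bb}\ge g/2$.
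- If $b>s+1$, then $X^*_{hb}(L)\ge L-O(k\Delta)\ge g/2$.

**Old heads $j$ and keys $b<j$.** The decrease in (4) is at most $\frac12(Y_b-Y_j)_+$, so (B4) suffices.

**Old heads $j\ge2$ and keys $b>j$.** At the end of stage $j$, both $X_{jb}$ and $D_j$ equal $Z_{j-1}/2+O(\rho)$. By (4) and (19), each later stage lowers $X_{jb}-D_j/2$ by at most $O(\rho)$. Equation (18) gives $(L-Y_j)_+\le D_j+O(k\rho)$. Therefore

$$
X^*_{jb}(L)\ge Z_{j-1}/4-O(k\rho)\ge g .
$$

**Head 1.** By (18), $Y_1>L$ at every entry after the first. Its ideal tail paths are constant, so its tail odds stay above $\Lambda_1/2-k\Delta$. □

## D PROOF OF THE DOUBLING LAW

*Proof of Theorem 1.* Put $\mu_j^s=\min_{j-1\le i<s}z_i$. We prove by induction that stage $s$ satisfies the hypotheses of Lemma 4 and ends with

$$
Z_s=z_s+O(k\rho),\qquad Y_j-Y_i\ge g/d^3\quad\text{whenever }i<j\le s\text{ and }\mu_i^s=\mu_j^s. \tag{20}
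$$

**Entry.** Assume this through stage $s$. By Lemma 4, stage $s+1$ starts with

$$
L=z_s/2+O(k\rho),\qquad\tau_j=z_s-\mu_j^s/2+O(k\rho). \tag{21}
$$

Distinct values of $\mu_j^s$ differ by at least $d^{-2/3}z\gg k\rho$. Equal values are covered by (20). The entry is therefore spaced.

The heads with $\tau_j\le L+\Delta$ are exactly those with $\mu_j^s>z_s$, namely the last $m_s$ heads (none if $s=0$). Thus (3) gives (A4). These heads also satisfy $\tau_j\le L-5d\Delta$, so Lemma 2(3) proves the relapse claim.

**Stopping.** Before sharpening, Lemma 2(4) gives

$$
\ell_{s+1}\ge\tfrac12(1-\mathbb E[yf])^2\ge1/(8d^2)>\varepsilon_{s+1}.
$$

Sharpening begins at $Z^-=z_s/2+O(k\rho)\le\frac56z_{s+1}+O(k\rho)$. By Lemma 3(3), the stage cannot end before $Z\ge z_{s+1}-Ck\rho$. From then on $\tau\ge Z/20$, so it ends before $Z$ exceeds $z_{s+1}+Ck\rho$. Here $C$ comes from Lemma 3 alone and does not grow with $s$. A final GD step adds only $O(\eta)$. This proves the first assertion of (20).

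**Spacing.** Suppose $i<j$ and $\mu_i^{s+1}=\mu_j^{s+1}$. If the common value is $z_s$, both $Y_i$ and $Y_j$ are $o(\Delta)$ when sharpening begins. Otherwise $\mu_i^s=\mu_j^s$, so $Y_j\ge Y_i$ at entry and $Y_j\ge Y_i-o(\Delta)$ when sharpening begins. In both cases Lemma 3(4) completes the induction.

**Time.** The plateau ends during the transition, by Lemmas 2(4) and 3(3). Apply Lemma 2(2) with $m'=m_s$. The function $2^J$ is monotone and at most $2^{m_s}$ on $[0,L]$. The errors in (21) therefore change its integral by $O(2^{m_s}k\rho)$. Substituting $v=2(z_s-\tau)$ gives

$$
\int_0^L2^J\,d\tau=\frac12\int_{z_s}^{2z_s}2^{m_s(v)}\,dv+O(2^{m_s}k\rho).
$$

By (1), $m_s(v)=m_s$ on an interval of length $d^{-2/3}z$. The main term is thus at least $2^{m_s-1}d^{-2/3}z$, which dominates all errors. This proves (2), and shows that the whole transition takes a vanishing fraction of the plateau.

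In stage 1 we have $J=0$, so its plateau is $O(z)$. Lemma 3(2) bounds each sharpening time by $O(z^2/d)$. Lemma 3(3) gives the final accuracy. □

*Proof of Corollary 1.* Put $\zeta=d/\sqrt{2\varepsilon}$, so that $z_s=\zeta H_s^{1-\gamma/2}$. Then $\zeta/H\le z\le H\zeta$. Distinct $z_s$ differ by at least $c_\gamma z/H^2$, and $z_s\ge\frac23z_{s-1}$ because $H_s\ge2$. Hence (1) holds.

If $\gamma>2$, the sequence increases and $z\le\zeta$. Every $m_s$ is zero, and the total time is $O(kz^2/d)=O(d^2/\varepsilon)$.

If $\gamma<2$, then $m_s=s-1$ and $z\ge\zeta$. The last plateau alone lasts at least $c\,2^kd^{-2/3}\zeta\ge2^k/\sqrt\varepsilon$.

For $\gamma=0$, we have $m_s(v)=s-1$ on $[z_s,z_s+\zeta)$ and $m_s(v)=0$ above that interval. So (2) equals

$$
(1+o(1))\big(2^{s-2}\zeta+(z_s-\zeta)/2\big).
$$

Sum over $s<k$, and use $kz^2/d=O(d^2/\varepsilon)$. □

## E FIXED STAGE LENGTHS

Let $\theta_s$ be the time that stage $s$ spends before sharpening, with $\theta_s=T_s$ if sharpening never begins. Put $a_s=Z_s^2/(2dT)$. Suppose Lemma 4 applies to the earlier stages, and stage $s$ satisfies (A3), (A4) and completes its race. Lemmas 2(1) and 3(2) give

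$$
a_s=\frac{a_{s-1}}4+\frac{H_s(T_s-\theta_s)}T+O\Big(\frac{k\rho z}{dT}\Big). \tag{22}
$$

Lemma 3(2) applies at every intermediate time while $Z\le2z$. For both choices of $z$ below, it shows inductively that $Z$ never exceeds $z$.

*Proof of Theorem 2, part 1.* Take $z^2=3HdT$, so that the error in (22) is $o(1)$. Let $S=\lfloor\frac12\log_2T\rfloor\le H/2$. For $s\le S$ we have $2^s\le\Lambda^{3/2}$, so (A3) holds, and (A4) follows from (3).

Let $s^\dagger$ be the first stage that does not complete its race, or $\infty$ if there is none. By Lemma 2(4), such a stage ends with $\mathbb E(f-y)^2\ge1-4/M$.

**Early stages.** Suppose $2^s\le\sqrt T/d$. Lemma 2(2) gives $\theta_s\le C2^sz=o(T)$. More generally, whenever $s\le S$ and $\theta_s\le T/2$, equation (22) gives $Z_s\ge z/3$. By induction, all stages with $2^s\le\sqrt T/d$ reach sharpening and end with loss $o(1)$. It remains to prove $s^\dagger\le S$. Suppose instead that $s^\dagger>S$.

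**A recursion for the decline.** Define

$$
\xi_s=a_{s-1}-a_s,\qquad v_s=H_s\theta_s/T,\qquad\sigma_s=Z_{s-1}-Z_s=\frac{2dT\,\xi_s}{Z_{s-1}+Z_s}.
$$

Taking differences in (22) gives, for $s\ge2$,

$$
\xi_s=\xi_{s-1}/4+1+v_s-v_{s-1}+o(1). \tag{23}
$$

Let $s_0=\lceil\log_2H\rceil$. For $s\le s_0$ we have $v_s\le CH^2z/T=o(1)$. Also $\xi_1=O(H)$ and $H\to\infty$. Hence $\xi_{s_0-1}$ and $\xi_{s_0}$ both equal $4/3+o(1)$. We show by induction that, for $s_0\le s\le S$,

$$
\xi_s\ge\max(1,\,0.9\,\xi_{s-1}),\qquad\xi_s\le\tfrac32+v_s,\qquad Z_s\ge z/13. \tag{24}
$$

**One more head relapses.** Assume (24) through some $s<S$. Then

$$
\sigma_{s-1},\sigma_s\ge z/(3H)\gg k\rho,\qquad\sigma_s\ge0.9\,\sigma_{s-1}.
$$

Let $m$ be the count $J(L+\Delta)$ in stage $s$. At that entry, (18) gives $L-\tau_j\le\sigma_{s-1}/2+O(k\rho)$ for every old head. By Lemma 2(2),

$$
\theta_s\le(1+o(1))\,2^{m-1}\sigma_{s-1}+O(z).
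$$

Those $m$ heads and head $s$ have $Y_j=O(\Delta)$ in the transition. They therefore enter stage $s+1$ with

$$
Y_j=Z_s-Z_{s-1}/2+O(\rho)=L-\sigma_s/2+O(\rho).
$$

So the count in stage $s+1$ is at least $m+1$. Lemma 2(2) with $m'=m+1$ gives

$$
\theta_{s+1}\ge(1-o(1))\,2^m\sigma_s\ge(1.8-o(1))\,\theta_s-O(z). \tag{25}
$$

**Closing the induction.** Since $H_{s+1}/H_s=1-o(1)$, equation (25) implies $v_{s+1}\ge1.75v_s-o(1)$. By (23),

$$
\xi_{s+1}\ge\xi_s/4+0.66\,(\tfrac32+v_s)\ge\max(1,\,0.9\,\xi_s).
$$

In the other direction,

$$
\xi_{s+1}\le\tfrac14(\tfrac32+v_s)+1+v_{s+1}-v_s+o(1)\le\tfrac32+v_{s+1}.
$$

All $\theta_i$ are at most $T$, so (25) allows at most two stages so far with $\theta_i>T/2$. Each such stage has $Z_i\ge Z_{i-1}/2-O(\rho)$, and every other stage has $Z_i\ge z/3$. Hence $Z_{s+1}\ge z/13$, which proves (24).

The count in stage $s$ is thus at least $s-s_0$. Applying (25) at $s=S-1$ gives

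$$
\theta_S\ge c\,2^{S-s_0}\frac zH\ge cT\frac{\sqrt d}{H^{3/2}}>T,
$$

a contradiction. □

*Proof of Theorem 2, part 2.* Take $z^2=3dT$. We show inductively that $a_s-a_{s-1}\ge1/(2H^2)$. This inequality implies

$$
Z_s-Z_{s-1}\ge z/(6H^2)\gg d^{-2/3}z\gg k\rho .
$$

Assume it for all earlier stages. By (18), the entry to stage $s$ is spaced and has $m=0$. Hence $\theta_s=O(z)=o(T_s)$, and (22) becomes

$$
a_s=a_{s-1}/4+1/H_s+O(k\log d/d).
$$

The error is $o(H^{-2})$, and $1/H_s-1/H_{s-1}\ge H^{-2}$. The claim follows directly for $s=1$, and by taking differences for $s\ge2$.

In the final stage, the sharpening clock is $Z_k-Z_{k-1}/2+O(\rho)\ge Z_k/3$. Also $a_k\ge(1-o(1))/H_k$. Lemma 3(3) gives

$$
\sup_x|f-y_k|\le3\sqrt{\ell_k}\le2\sqrt{H^3d/T}\le d/\sqrt T.\qquad\square
$$
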